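# Integral Inverse Mixed-Integer Optimization Is Not in coNP Unless NP = coNP

Claude

*Autonomous unpublished manuscript*

## Abstract

In an integral inverse optimization problem, a leader adds an integer vector of small norm to the follower's objective in order to make a given solution optimal. The main theorem of a preprint by Ley and Merkert states that primal bound verification for this problem lies in coNP for mixed-integer linear followers and the $\ell_1$- and $\ell_\infty$-norms.

We do not give a simpler proof of that theorem. Instead, we show that it is equivalent to NP = coNP, and that the lemma behind it fails for a triangle in the plane. For every fixed $p\in\{1,2,\dots\}\cup\{\infty\}$, the problem w.r.t. $\ell_p$ is NP-complete for linear programs and $\Sigma_2^{\mathrm P}$-complete for mixed-integer linear programs. For the finite values of $p$, it is $\Sigma_2^{\mathrm P}$-complete already for the 0-1 knapsack problem. We also give short proofs of membership in coNP in three restricted cases: 0-1 problems w.r.t. $\ell_\infty$, a constant bound w.r.t. $\ell_1$, and either norm if only a constant number of modifications must be integral.

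## 1 Introduction

In inverse optimization, one is given a feasible solution and looks for a nearby objective under which it is optimal. We consider the variant in which the objective may only be changed by an integer vector.

Formally, let $Y=\{y\in\mathbb R^n: Ay\le b,\ y_j\in\mathbb Z\ \forall j\in I\}$ be the feasible set of a mixed-integer linear program (MIP). Given a required solution $y^0\in Y$, an original objective $d$ and a bound $\gamma\ge0$, the *primal bound verification problem* asks whether there is a vector $w$ with

$$
w\in\mathbb Z^n,\qquad \|w\|_p\le\gamma,\qquad y^0\in\operatorname*{arg\,max}_{y\in Y}\,(d+w)^\top y. \tag{1}
$$

All data are rational and encoded in binary, and $p\in\{1,2,\dots\}\cup\{\infty\}$ is fixed throughout. We call this decision problem the *integral inverse MIP*, and the *integral inverse LP* if $I=\emptyset$. A minimizing follower is covered by negating $d$ and $w$. Hardness refers to polynomial-time many-one reductions.

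With continuous modifications, the inverse LP w.r.t. $\ell_1$ and $\ell_\infty$ is solvable in polynomial time [AO01], and the inverse MIP is coNP-complete [BR21]. With integral modifications, the inverse 0-1 knapsack problem is coNP-complete w.r.t. $\ell_\infty$ and coNP-hard w.r.t. $\ell_1$ [RFS13]. The authors of [RFS13] already argued against coNP-completeness in the second case.

Ley and Merkert [LM26, Theorem 3.6] adapt the argument of [BR21] and state that the integral inverse MIP lies in coNP for $p\in\{1,\infty\}$. They deduce the same for the knapsack problem and for LPs. They leave open the other $p$-norms and the polynomial-time solvability of the integral inverse LP. Ari and Hildebrand [AH26] prove hardness of a subproblem that this approach meets for fixed integers $p\ge2$, but do not settle the inverse problem itself.

Completeness for $\Sigma_2^{\mathrm P}$, the second level of the polynomial hierarchy, is known for several related problems. Examples are bilevel knapsack problems [CCLW14] and partial inverse problems with bounds on the modified objective [GHJ+26]. In contrast to the latter, (1) prescribes the follower's entire solution.

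The aim of this work was to simplify the proof of [LM26, Theorem 3.6]. This cannot be achieved at full strength without proving NP = coNP, since we show that the two statements are equivalent. We also determine the complexity of the integral inverse LP, the integral inverse MIP and, for finite $p$, the integral inverse knapsack problem. In all our hard instances, $d$ is integral, $Y$ is bounded, and both $\operatorname{conv}(Y)$ and its normal cone at $y^0$ are full-dimensional. Thus, they satisfy the assumptions made in [LM26].

The remainder is organized as follows. Section 2 locates the error in the earlier proof. Section 3 contains the completeness results. Section 4 treats cases in which membership in coNP does hold.

## 2 Continuous vs. Integral Certificates

Following [BR21, LM26], we use the sets

$$
\begin{aligned}
\mathcal C^o(y^0)&=\{c\in\mathbb R^n: c^\top(y-y^0)\le0\ \ \forall y\in Y\},\\
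\mathcal K_{\mathbb Z}(\gamma)&=\{d+w: w\in\mathbb Z^n,\ \|w\|_p\le\gamma\},\\
\mathcal K^*_{\mathbb Z}(\gamma)&=\{y\in\mathbb R^n: c^\top(y^0-y)\le0\ \ \forall c\in\mathcal K_{\mathbb Z}(\gamma)\}.
\end{aligned}
$$

The certificate for NO-instances in [LM26] rests on Lemma 3.3 of that paper. It asserts that for $0\le\gamma<\|d\|_p$,

$$
\mathcal K_{\mathbb Z}(\gamma)\cap\mathcal C^o(y^0)=\emptyset
\iff
\operatorname{conv}(Y)\cap\operatorname{int}\mathcal K^*_{\mathbb Z}(\gamma)\ne\emptyset. \tag{2}
$$

**Proposition 2.1.** *For every $p$, the implication from left to right in (2) fails for an LP with two variables.*

*Proof.* Let $Y$ be the triangle with vertices $y^0=(0,0)$, $(1,-5)$ and $(-1,4)$. Let $d=(2,0)$ and $\gamma=1$. Then
$$\mathcal C^o(y^0)=\{c:4c_2\le c_1\le5c_2\}.$$
Every $c\in\mathcal K_{\mathbb Z}(1)$ is integral with $1\le c_1\le3$. Membership in the cone would require $\frac15\le c_2\le\frac34$. Thus, the left-hand side of (2) holds.

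The set $\mathcal K_{\mathbb Z}(1)$ contains $(2,0)$ and $(2,1)$. Adding the two corresponding inequalities gives $4y_1+y_2\ge0$ on $\mathcal K^*_{\mathbb Z}(1)$, and hence $4y_1+y_2>0$ on its interior. At the vertices of $Y$, this function has the values $0$, $-1$ and $0$. Thus, the right-hand side of (2) fails. □

The reason is that $\mathcal K^*_{\mathbb Z}(\gamma)$ depends only on the convex hull of $\mathcal K_{\mathbb Z}(\gamma)$. For $p\in\{1,\infty\}$, this hull is the whole ball of radius $\lfloor\gamma\rfloor$ around $d$. Hence, the proposed certificate can exist only if all *continuous* modifications of norm at most $\lfloor\gamma\rfloor$ fail as well.

## 3 Complexity

### 3.1 Integral Inverse LP

The normal cone in Proposition 2.1 is thin enough to pass between the integer points near $d$. In higher dimension, such a cone can encode an equation. We reduce from the following NP-complete problem [Lue75]: given positive integers $a_1,\dots,a_k,T$, is there an $x\in\mathbb Z^k_{\ge0}$ with $a^\top x=T$?

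**Theorem 3.1.** *For every fixed $p\in\{1,2,\dots\}\cup\{\infty\}$, the integral inverse LP w.r.t. $\ell_p$ is NP-complete.*

*Proof.* A solution $w$ of (1) has entries of absolute value at most $\gamma$ and can be verified by solving one LP. This shows membership in NP.

For hardness, put $M=2T$ and
$$
Y=\{(y_0,\dots,y_k)\in[-1,1]^{k+1}:\ Ma_iy_0+y_i\le0,\ \ (M+1)a_iy_0+y_i\le0\ \ \forall i\in[k]\}.
$$
Let $y^0=0$, $d=(MT,0,\dots,0)$ and $\gamma=T$. By LP duality, the normal cone at the origin is generated by the normals $(Ma_i,e_i)$ and $((M+1)a_i,e_i)$ of the active constraints. Hence,
$$
\mathcal C^o(y^0)=\{(c_0,x):\ x\ge0,\ \ Ma^\top x\le c_0\le(M+1)a^\top x\}.
$$
This cone is full-dimensional. So is $Y$, which has the interior point $(0,-\frac12,\dots,-\frac12)$.

If $x\in\mathbb Z^k_{\ge0}$ satisfies $a^\top x=T$, then $w=(0,x)$ has $\|w\|_p\le\|x\|_1\le T$ and $d+w\in\mathcal C^o(y^0)$.

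Conversely, let $w=(w_0,x)$ satisfy (1). Then $x\in\mathbb Z^k_{\ge0}$ and $|w_0|\le T$, so
$$
T-1<\frac{MT-T}{M+1}\le a^\top x\le\frac{MT+T}{M}<T+1.
$$
As $a^\top x$ is an integer, it equals $T$. □

An NP-complete problem lies in coNP only if NP = coNP. Thus, Theorem 3.1 alone shows that [LM26, Theorem 3.6] implies this collapse, for either of its two norms.

### 3.2 Integral Inverse Knapsack

For the second level, we start from a quantified subset sum problem. Let $k\ge2$, $\alpha\in\mathbb Z^k_{\ge0}$, $\beta\in\mathbb Z^m_{>0}$ and $T\in\mathbb Z_{\ge0}$. We call $x\in\{0,1\}^k$ *extendable* if $\alpha^\top x+\beta^\top z=T$ for some $z\in\{0,1\}^m$.

The hardness of this problem is known, see [BKL+02]. We include the usual digit argument to obtain exactly the form we need. It uses the following fact, which follows by considering the first nonzero $r_j$ modulo 4:

$$
\text{if } r_j\in\{-3,\dots,3\}\text{ for all } j \text{ and } \sum_j4^jr_j=0,\text{ then all } r_j=0. \tag{3}
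$$

**Lemma 3.2.** *Deciding whether some $x\in\{0,1\}^k$ is not extendable is $\Sigma_2^{\mathrm P}$-hard.*

*Proof.* Given a 3-CNF formula $\varphi(x,z)$, it is $\Sigma_2^{\mathrm P}$-complete to decide whether $\varphi(x,\cdot)$ is unsatisfiable for some $x$ [Sto76, Wra76]. Let $\lambda_j(x,z)$ be the number of true literals in clause $j$, which is an affine function. By (3), $\varphi(x,z)$ is true if and only if there are $\sigma_j,\sigma_j'\in\{0,1\}$ with
$$\sum_j4^j\big(\lambda_j(x,z)+\sigma_j+\sigma_j'-3\big)=0.$$
Append $\sigma,\sigma'$ to $z$, and replace every variable with a negative coefficient by its complement. The constant term is now the minimum of the left-hand side. This minimum is nonpositive, as the choice $\sigma=\sigma'=0$ shows, and we call it $-T$. Finally, delete $z$-variables with coefficient zero, and add dummy $x$-variables if $k<2$. □

One knapsack instance will serve for all norms. Put $N=1+T+\sum_i\alpha_i+\sum_j\beta_j$. The follower's variables are
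$$y=(u,x,z,t)\in\{0,1,2\}^k\times\{0,1\}^k\times\{0,1\}^m\times\{0,1\}.$$
Define the item weights $q$ and, for $v\in\mathbb Z^k$, the profits $c(v)$ by

$$
\begin{aligned}
q^\top y&=N\sum_{i=1}^k4^i(u_i+2x_i+t)+\alpha^\top x+\beta^\top z+Tt,\\
c(v)^\top y&=4k\,q^\top y+v^\top u+\mathbf 1^\top x+(k-1)t.
\end{aligned}
$$

The required solution is $y^0=(\mathbf 1,0,0,1)$, the capacity is $B=q^\top y^0$, and $Y$ consists of all $y$ as above with $q^\top y\le B$. All numbers have polynomial encoding length. As $k\ge2$, every item weight lies in $[1,B]$. Thus, $Y$ contains the origin and all unit vectors and is full-dimensional.

**Lemma 3.3.**

*(a) If $x^*\in\{0,1\}^k$ is not extendable, then $y^0$ is optimal for $c(\mathbf 1-x^*)$.*

*(b) If every $x\in\{0,1\}^k$ is extendable, then $y^0$ is not optimal for any $c(v)$ with $v\in\mathbb Z^k$.*

*Proof.* Call $y\in Y$ *tight* if $q^\top y=B$, that is,
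$$
N\sum_{i=1}^k4^i(u_i+2x_i+t-2)+\big(\alpha^\top x+\beta^\top z-T(1-t)\big)=0.
$$
The last bracket has absolute value less than $N$, so both summands vanish. By (3), tightness is therefore equivalent to
$$u+2x=(2-t)\mathbf 1\quad\text{and}\quad\alpha^\top x+\beta^\top z=T(1-t).$$
For $t=1$, the only solution is $y^0$. For $t=0$, the solutions are the points $y=(2(\mathbf 1-x),x,z,0)$ with $\alpha^\top x+\beta^\top z=T$. Each of them satisfies

$$
c(v)^\top(y-y^0)=v^\top(\mathbf 1-2x)+\mathbf 1^\top x-(k-1)
=1+\sum_{i:\,x_i=0}(v_i-1)-\sum_{i:\,x_i=1}v_i. \tag{4}
$$

(a) Let $v=\mathbf 1-x^*$. If $y\in Y$ is not tight, then
$$c(v)^\top y\le4k(B-1)+2k+k+(k-1)<4kB\le c(v)^\top y^0.$$
If $y\ne y^0$ is tight, then its part $x$ is extendable, so $x\neq x^*$. Thus, (4) equals $1-\|x-x^*\|_1\le0$.

(b) Given $v$, let $x_i=0$ if $v_i\ge1$, and $x_i=1$ if $v_i\le0$. Since $v$ is integral, this defines every $x_i$. As $x$ is extendable, it is part of a tight point with $t=0$. For this point, (4) is at least 1. □

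For finite $p$, we split each $u_i$ into two items and force the leader to spend one unit on each pair. The same budget argument is familiar from the textbook reduction of 3-SAT to vertex cover [GJ79].

**Lemma 3.4.** *For every fixed $p\in\{1,2,\dots\}$, the integral inverse 0-1 knapsack problem w.r.t. $\ell_p$ is $\Sigma_2^{\mathrm P}$-hard.*

*Proof.* Substitute $u=u'+u''$ with $u',u''\in\{0,1\}^k$ in the weights and profits. In the required solution, let $u'=\mathbf 1$ and $u''=0$. The new feasible set maps onto $Y$ and profits are preserved, so Lemma 3.3 remains valid.

Let $d$ arise from $c(0)$ by adding 1 to the profit of each item $u_i''$. Choose a rational $\gamma>0$ with $k\le\gamma^p<k+1$. For $p=1$, take $\gamma=k$; otherwise, bisection finds such a number in polynomial time.

For $v\in\{0,1\}^k$, let $w(v)$ have the entry $v_i$ at $u_i'$, the entry $v_i-1$ at $u_i''$, and zeros elsewhere. Then
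$$d+w(v)=c(v)\quad\text{and}\quad\|w(v)\|_p^p=k.$$
If $x^*$ is not extendable, then $w(\mathbf 1-x^*)$ satisfies (1) by Lemma 3.3(a).

Conversely, let $w$ satisfy (1), and let $w_i',w_i''$ be its entries at $u_i',u_i''$. Exchanging item $u_i'$ for $u_i''$ in the required solution is feasible. Hence, $w_i'-w_i''\ge1$ for all $i\in[k]$. On the other hand, integrality gives $\|w\|_1\le\|w\|_p^p<k+1$. Thus, each pair $(w_i',w_i'')$ is $(1,0)$ or $(0,-1)$, and all other entries vanish. This means that $w=w(v)$ for some $v\in\{0,1\}^k$. By Lemma 3.3(b), some $x$ is not extendable. The claim follows from Lemma 3.2. □

The vectors $d$ and $d+w(v)$ are positive. Hence, the reduction also works if modified profits must be nonnegative.

For $\ell_\infty$, we keep the variables $u_i\in\{0,1,2\}$.

**Lemma 3.5.** *The integral inverse MIP w.r.t. $\ell_\infty$ is $\Sigma_2^{\mathrm P}$-hard, even for $\gamma=1$, a single knapsack constraint, and variables with range $\{0,1\}$ or $\{0,1,2\}$.*

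*Proof.* Use $Y$ and $y^0$ from Lemma 3.3, and let $d=c(0)+(0,\mathbf 1,\mathbf 1,-1)$. If $x^*$ is not extendable, take $w=(\mathbf 1-x^*,-\mathbf 1,-\mathbf 1,1)$. Then $d+w=c(\mathbf 1-x^*)$, and (1) holds by Lemma 3.3(a).

Conversely, let $w=(v,w_x,w_z,w_t)$ satisfy (1). Since $\|w\|_\infty\le1$, every $y\in Y$ satisfies
$$
\big(d+w-c(v)\big)^\top(y-y^0)=(\mathbf 1+w_x)^\top x+(\mathbf 1+w_z)^\top z+(1-w_t)(1-t)\ge0.
$$
Hence, $c(v)^\top(y-y^0)\le(d+w)^\top(y-y^0)\le0$, so $y^0$ is optimal for $c(v)$. By Lemma 3.3(b), some $x$ is not extendable. The claim follows from Lemma 3.2. □

In both reductions, the required solution is a vertex of $\operatorname{conv}(Y)$, so its normal cone is full-dimensional. In Lemma 3.4, this holds because $Y$ consists of 0-1 points. In Lemma 3.5, it holds because $y^0$ is the only tight point with $t=1$.

### 3.3 Integral Inverse MIP

For upper bounds, we need the standard fact that optimality in a MIP can be tested against points of small encoding length. We derive it from [Sch86, Theorem 10.2]. By that theorem, a rational polyhedron equals $\operatorname{conv}(V)+\operatorname{cone}(R)$ for finite sets $V,R$ of rational vectors, each of encoding length polynomial in that of the inequality description.

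**Lemma 3.6.** *There is a finite set $G\subseteq Y$ of rational points, each of encoding length polynomial in that of $(A,b,y^0)$, such that*
$$\mathcal C^o(y^0)=\{c:c^\top(g-y^0)\le0\ \ \forall g\in G\}.$$

*Proof.* Write $\{y:Ay\le b\}=\operatorname{conv}(V)+\operatorname{cone}(R)$ as above, with the vectors in $R$ scaled to be integral. Let $\Delta$ be the largest absolute entry in $V\cup R$, rounded up, and let
$$Y'=\{y\in Y:\|y\|_\infty\le(n+1)\Delta\}.$$
Fixing the integer coordinates splits $Y'$ into finitely many polytopes. Their vertices have polynomial encoding length by the same theorem. Let $G$ consist of these vertices and the points $y^0+r$ with $r\in R$. Then $G\subseteq Y$, which gives one inclusion.

Now let $c^\top(g-y^0)\le0$ for all $g\in G$, and let $y\in Y$. By Carathéodory's theorem, $y=\bar y+\sum_j\mu_jr^j$ with $\bar y\in\operatorname{conv}(V)$, $\mu_j\ge0$ and at most $n$ vectors $r^j\in R$. The point $y'=y-\sum_j\lfloor\mu_j\rfloor r^j$ lies in $Y'$. As $c^\top r^j\le0$, we obtain $c^\top y\le c^\top y'\le c^\top y^0$. □

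The main result now follows from the preceding lemmas.

**Theorem 3.7.** *For every fixed $p\in\{1,2,\dots\}\cup\{\infty\}$, the integral inverse MIP w.r.t. $\ell_p$ is $\Sigma_2^{\mathrm P}$-complete. If $p\neq\infty$, so is the integral inverse 0-1 knapsack problem.*

*Proof.* Hardness was shown in Lemmas 3.4 and 3.5. Every $w\in\mathbb Z^n$ with $\|w\|_p\le\gamma$ has polynomial encoding length. By Lemma 3.6, such a $w$ satisfies (1) if and only if $(d+w)^\top(g-y^0)\le0$ for all $g\in Y$ up to a polynomial encoding length. The norm bound, the condition $g\in Y$ and this inequality can be checked in polynomial time. Thus, the problem lies in $\Sigma_2^{\mathrm P}$. □

**Corollary 3.8.** *Each problem in Theorem 3.7 lies in coNP if and only if NP = coNP. In particular, Theorem 3.6 and Corollary 3.7 of [LM26] are each equivalent to NP = coNP.*

*Proof.* If a $\Sigma_2^{\mathrm P}$-hard problem lies in coNP, then $\mathrm{NP}\subseteq\Sigma_2^{\mathrm P}\subseteq\mathrm{coNP}$. Taking complements gives NP = coNP. Conversely, NP = coNP implies $\Sigma_2^{\mathrm P}=\mathrm{coNP}$ [Sto76], so the problems are then coNP-complete. □

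## 4 Inverse Problems That Remain in coNP

We now give three restrictions under which NO-instances have short certificates. None of the proofs needs full-dimensionality.

For 0-1 problems w.r.t. $\ell_\infty$, one modification is at least as good as all others. This observation is not new. See [RFS13] for the knapsack problem, and [GHJ+26], where its version for componentwise bounds is credited to Johannes and Orlin.

**Proposition 4.1.** *The integral inverse MIP w.r.t. $\ell_\infty$ lies in coNP if all lower-level variables are binary.*

*Proof.* Let $w^*=\lfloor\gamma\rfloor(2y^0-\mathbf 1)$. For every $y\in Y$ and every integral $w$ with $\|w\|_\infty\le\gamma$,
$$w^\top(y-y^0)\ge-\lfloor\gamma\rfloor\,\|y-y^0\|_1=(w^*)^\top(y-y^0).$$
Hence, the answer is NO if and only if $(d+w^*)^\top(y-y^0)>0$ for some $y\in Y$. This point is the certificate. □

By Lemma 3.5, the proposition does not extend to variables with three values unless NP = coNP. That lemma needs only $\gamma=1$. For $\ell_1$, in contrast, a constant bound does help.

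**Proposition 4.2.** *For every constant $\gamma$, the integral inverse MIP w.r.t. $\ell_1$ lies in coNP.*

*Proof.* There are at most $(2n+1)^{\lfloor\gamma\rfloor}$ integral vectors $w$ with $\|w\|_1\le\gamma$. For each of them, the certificate lists a point $g\in Y$ with $(d+w)^\top(g-y^0)>0$. By Lemma 3.6, these points can be chosen of polynomial encoding length. □

Finally, we restrict the number of integrality constraints on $w$. We use two published results.

- **Mixed-integer Helly theorem** [Hof79, AW12]. If finitely many convex sets in $\mathbb R^n$ have no common point in $\mathbb Z^s\times\mathbb R^{n-s}$, then some subfamily of at most $(n-s+1)2^s$ sets has no such point.
- **Lenstra's theorem** [Len83]. Feasibility of a rational mixed-integer linear system with a fixed number of integer variables is decidable in polynomial time.

**Theorem 4.3.** *Let $p\in\{1,\infty\}$ and let $s\ge0$ be a constant. If $w\in\mathbb Z^n$ is replaced by $w\in\mathbb Z^s\times\mathbb R^{n-s}$ in (1), the resulting problem lies in coNP.*

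*Proof.* By Lemma 3.6, the answer is NO if and only if the system
$$\|w\|_p\le\gamma,\qquad(d+w)^\top(g-y^0)\le0\quad\forall g\in G$$
has no solution in $\mathbb Z^s\times\mathbb R^{n-s}$. By the mixed-integer Helly theorem, it then stays infeasible for a suitable subset of at most $(n-s+1)2^s$ points of $G$. These points form the certificate.

The verifier checks that the listed points lie in $Y$ and that the reduced system is infeasible. Any list passing both tests proves that the answer is NO. The norm constraint has a linear description with at most $n$ additional continuous variables. Thus, the second test takes polynomial time by Lenstra's theorem. □

For $s=0$, the proof uses only Lemma 3.6, the classical theorem of Helly and linear programming. It recovers the coNP membership of the continuous inverse MIP [BR21] for these two norms and feasible $y^0$.

## 5 Conclusion

Requiring integral modifications changes the complexity of inverse optimization. For $\ell_1$ and $\ell_\infty$, the inverse LP moves from polynomial-time solvable to NP-complete, and the inverse MIP from coNP-complete to $\Sigma_2^{\mathrm P}$-complete. Consequently, the main theorem of [LM26] is false unless NP = coNP. Sections 2 and 4 of that paper, and its Theorems 3.8 and 3.9, do not use the faulty lemma. Our reductions rely on large coefficients, and they do not settle the integral inverse minimum weight perfect matching problem raised in [LM26].

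## References

[AH26] Cinar Ari and Robert Hildebrand. Integer maximization over $\ell_p$ balls: Hardness and exact algorithms. arXiv:2609.15114, 2026.

[AO01] Ravindra K. Ahuja and James B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[AW12] Gennadiy Averkov and Robert Weismantel. Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 12(1):19–28, 2012.

[BKL+02] Piotr Berman, Marek Karpinski, Lawrence L. Larmore, Wojciech Plandowski, and Wojciech Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. *Journal of Computer and System Sciences*, 65(2):332–350, 2002.

[BR21] Aykut Bulut and Ted K. Ralphs. On the complexity of inverse mixed integer linear optimization. *SIAM Journal on Optimization*, 31(4):3014–3043, 2021.

[CCLW14] Alberto Caprara, Margarida Carvalho, Andrea Lodi, and Gerhard J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization*, 24(2):823–838, 2014.

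[GHJ+26] Christoph Grüne, Dorothee Henke, Berit Johannes, Eva Ley, Maximilian Merkert, James B. Orlin, and Lasse Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.

[GJ79] Michael R. Garey and David S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Hof79] Alan J. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 319:284–288, 1979.

[Len83] Hendrik W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

[LM26] Eva Ley and Maximilian Merkert. Integral inverse optimization problems. Preprint (Optimization Online), version of March 12, 2026.

[Lue75] George S. Lueker. Two NP-complete problems in nonnegative integer programming. Technical Report 178, Computer Science Laboratory, Princeton University, 1975.

[RFS13] Julien Roland, José Rui Figueira, and Yves De Smet. The inverse $\{0,1\}$-knapsack problem: Theory, algorithms and computational experiments. *Discrete Optimization*, 10(2):181–192, 2013.

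[Sch86] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[Sto76] Larry J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Wra76] Celia Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
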